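# Learning Under Moral Hazard with Arbitrarily Weak Instruments

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy-maker who cannot observe individual actions can still learn their value by using her own policy as an instrumental variable. Existing regret guarantees for this approach need the instrument to be strong, which depends on private preferences that she neither sees nor controls. We show that no such condition is needed when agents are rational. In the multitasking principal–agent problem with $d$ tasks and $T$ rounds, a randomly perturbed generalized method of moments (GMM) estimator has regret $\widetilde O(d^{3/2}\sqrt T)$ against any sequence of agents with bounded effort. The bound holds for total surplus under arbitrary costs. It also holds for profit under homogeneous costs, where it is optimal against adaptively chosen agents even if effort is observed. For profit under arbitrary costs, the same estimator competes with the best revenue-sharing contract.

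## 1 INTRODUCTION

Pay schemes, subsidies and taxes are increasingly tuned from data. Such policies work by changing what people do, yet what people do is often recorded only through noisy measurements. The policy-maker must then learn which behavior is valuable without seeing the behavior itself.

Consider a firm that pays its support staff for speed, accuracy and courtesy. It has a noisy score for each task and a noisy record of revenue, and it does not know how much each task contributes. Or consider a regulator who taxes several pollutants using imprecise meters. She knows neither the damage each pollutant causes nor the firms' abatement costs. Both face moral hazard (Holmström, 1979), in the multitasking form of Holmström and Milgrom (1991).

Zuo (2024) posed the learning problem for this model and made two observations. If costs are homogeneous of degree $k$ and the tasks have values $\theta$, then $\theta/k$ is the optimal linear contract for every agent. Moreover, the contract is a valid instrument for estimating $\theta$. That paper closes by proposing policies as instruments in general problems with hidden actions.

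The obstacle is that an instrument must also be *relevant*: changing the policy must change behavior appreciably. Take one task and an agent whose effort is $T^{-1/4}$ times the piece rate. After $\sqrt T$ rounds of exploration the estimate still has constant error, and committing to it loses order $T^{3/4}$. With many tasks, agents may respond strongly in some directions, weakly in others, and elsewhere only beyond a threshold. The principal cannot simply adapt to the efforts she has induced, because she does not observe them.

In this work we show that rationality can replace relevance. Suppose a random contract is spread widely enough to cover $\theta$. Then the surplus it loses is at most twice its covariance with the agent's effort, summed over tasks. This covariance is also the strength of the instrument, so the instrument can be weak only when little is at stake.

### 1.1 Contributions

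We give an algorithm that takes $O(d^2)$ time per round and uses one noisy signal of each effort. It attains the *first-best surplus* up to regret $\widetilde O(d^{3/2}\sqrt T)$ (Theorem 1). Agents may be chosen adversarially, and their costs need not be convex, smooth or diverse. The vector $\theta$ need not even be identifiable. The guarantee degrades linearly with signal bias, a case that Zuo (2024) left open.

We then turn to *profit*. Under homogeneous costs, the algorithm has the same regret against the optimal linear contract, using only bounded nonnegative rates (Theorem 2). This rate is optimal up to logarithms even when effort is observed (Theorem 3). The algorithm sometimes leaves a valuable task unpaid, and we show that forbidding this makes learning exponentially slow (Theorem 4). Without homogeneity, we obtain regret $\widetilde O(d^{1/5}T^{4/5}+d^{3/4}T^{3/4})$ against the best revenue-sharing contract (Theorem 5).

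### 1.2 Related Work

**Instrumental Regression with Strategic Agents.** The closest work is Zuo (2024). It states a bound of $\widetilde O(d\sqrt T)$ on the cumulative squared error of the contracts, under an eigenvalue condition on every agent's responses. It obtains faster rates from two independent signals and diverse agents. Converting these bounds into profit requires smoothness. The guarantees of Harris et al. (2022) and Della Vecchia and Basu (2023) also depend on instrument strength, and those of Yu et al. (2022) and Hu et al. (2025) on a measure of ill-posedness. Lin and Syrgkanis (2026) dispense with identification in an offline problem and obtain a direction of local improvement. We obtain regret against the global optimum.

**Contract Theory.** With known values, Zhu et al. (2023) show that learning a revenue share has regret $\widetilde\Theta(T^{2/3})$. Ai et al. (2026) use monotonicity of best responses to show that general contracts with $m$ outcomes have regret $\widetilde\Theta(T^{m/(m+1)})$. Roth et al. (2016) optimize against one fixed agent with a strongly convex homogeneous cost. Zuo (2026) shows that linear contracts are worst-case optimal when only the mean signal is known. Theorem 5 uses the known device of slightly raising the agent's share to absorb incentive errors (Dütting et al., 2021).

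**Bandit Problems.** Our algorithm resembles linear Thompson sampling (Agrawal and Goyal, 2013), which has the same rate but builds its design matrix from observed actions. Our use of convexity follows Abeille and Lazaric (2017). Letting a Gaussian perturbation estimate the curvature that then shrinks it is an idea from bandit convex optimization (Lattimore and György, 2023), although our loss is not convex in the contract. Hamidi and Bayati (2020) study the extra factor $\sqrt d$ for Thompson sampling itself. Our lower bounds hide a point from a linear optimization oracle, as in Brieden et al. (2001).

## 2 THE MULTITASKING PROBLEM WITH ARBITRARY AGENTS

There are $d$ tasks with unknown values $\theta\in\mathbb R^d$, where $\|\theta\|\le1$. Unmarked norms are Euclidean for vectors and spectral for matrices. Fix a horizon $T$ and a failure probability $\delta\le 1/2$, and put $\Lambda=\log(2dT/\delta)$. The letter $C$ denotes absolute constants that may change from line to line.

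**Interaction.** Round $t$ proceeds as follows.

1. An agent arrives with a private, lower semicontinuous cost $c_t$ and a measurable response map $a_t(\beta)\in\arg\max_a\{\langle\beta,a\rangle-c_t(a)\}$. Both may depend on $\theta$ and on all earlier rounds.
2. The principal chooses a linear contract $\beta_t$.
3. The agent exerts the hidden effort $a_t=a_t(\beta_t)$.
4. The principal observes a signal $x_t\in\mathbb R^d$ and a non-contractible benefit $y_t\in\mathbb R$. She pays $\langle\beta_t,x_t\rangle$.

**Assumption 1.** Given everything up to step 3, $x_t$ has mean $a_t$ and $y_t$ has mean $\langle\theta,a_t\rangle$. After centering, $y_t$ and $\langle w,x_t\rangle$ are $1$-subgaussian for every unit vector $w$.

The two noises may be correlated, and their unknown law may depend on the effort. We study two objectives.

**Total Surplus.** Here agent $t$ chooses from any compact subset of the unit ball. Rates may have either sign, a negative rate being a tax. Write $U_t(\beta)=\max_a\{\langle\beta,a\rangle-c_t(a)\}$. The first-best surplus is $U_t(\theta)$, and the regret is
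$$\mathrm{Reg}_S=\sum_{t=1}^T r_t,\qquad r_t=U_t(\theta)-\langle\theta,a_t\rangle+c_t(a_t)\ge0 .$$

**Principal's Profit.** Here, as in Zuo (2024), efforts, contracts and $\theta$ lie in $\mathbb R_+^d$. The profit from agent $t$ is $u_t(\beta)=\langle\theta-\beta,a_t(\beta)\rangle$, and the regret is
$$\mathrm{Reg}_P=\sum_{t=1}^T\Big(\sup_{\beta\ge0}u_t(\beta)-u_t(\beta_t)\Big).$$
The results on profit use one further assumption.

**Assumption 2.** An agent exerts no effort on a task whose rate is zero. Also, $\|a_t(\beta)\|\le1$ for every $\beta$ in the feasible set $\mathcal B=[0,R]^d$.

**Remark 1.** The first part holds whenever costs are strictly increasing. Our upper bounds need $R\ge C_0\sqrt\Lambda$, with $C_0$ from Proposition 1. If effort is bounded by $A$ and the noise is $\sigma$-subgaussian, a change of units multiplies the regret bounds by $\max\{A,\sigma\}$.

## 3 LEARNING WITH WEAK INSTRUMENTS: A PERTURBED GMM APPROACH

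This section treats total surplus. We allow two kinds of error, each of size at most $\varepsilon_t\in[0,1]$:

- the agent's utility may fall short of $U_t(\beta_t)$;
- the conditional mean of $y_t$ may differ from $\langle\theta,a_t\rangle$.

The number $\varepsilon_t$ is fixed when the agent arrives, and $\sum_t\varepsilon_t\le\mathcal E$ for a known budget $\mathcal E$. The model of Section 2 has $\mathcal E=0$.

> **Algorithm 1: Use the Perturbation as IV**
>
> Set $\eta=c_0/(\Lambda\sqrt{dT}+\mathcal E)$, where $c_0$ is a small absolute constant. Set $M_1=\frac14I$ and $b_1=0$.
>
> For $t=1,\dots,T$:
> 1. Draw $g_t\sim N(0,I_d)$ and compute $\tilde\theta_t=M_t^{-1}(b_t+m_t+g_t)$.
> 2. Post $\beta_t=\tilde\theta_t$ and observe $x_t,y_t$.
> 3. Update $M_{t+1}=M_t+\eta g_tx_t^\top$ and $b_{t+1}=b_t+\eta g_ty_t$.

The offset $m_t$ may be any vector of norm at most $3/8$ that is fixed before $g_t$ is drawn. We take $m_t=0$ except in Section 4.2. If $M_t$ is singular, read $M_t^{-1}$ as $0$. We write $\mathbb E_t$ for expectation given everything determined before $g_t$.

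The vector $M_t^{-1}b_t$ is a regularized GMM estimator for the moment condition $\mathbb E[g_t\gamma_t]=0$, where $\gamma_t=y_t-\langle\theta,x_t\rangle$. The instrument is the standardized noise $g_t$, and the matrix that defines the estimator also shapes the exploration.

Put $L_t=M_t^{-1}$ and $e_t=M_t\theta-b_t$. When $M_t$ is invertible,
$$e_t=\frac\theta4-\eta\sum_{j<t}g_j\gamma_j,\qquad \tilde\theta_t-\theta=L_t(g_t+m_t-e_t).\tag{1}$$
The first identity keeps $e_t$ small however weakly the agents respond. The second then says that the perturbation covers the estimation error.

Let $s_t=\langle L_tg_t,x_t\rangle$ be the part of the payment that is due to the perturbation. The matrix determinant lemma gives
$$\det M_{t+1}=(1+\eta s_t)\det M_t.\tag{2}$$
We will show that $s_t$ bounds the regret in expectation, while (2) bounds the sum of the $s_t$.

### 3.1 Two Consequences of Rationality

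Fix an agent with error $\varepsilon$ and a random contract $\beta=\mu+Lg$, where $g\sim N(0,I)$. Let $a$ be his response. The function $f(z)=U(\mu+Lz)$ is convex and Lipschitz, being a maximum of affine functions with bounded slopes.

**Lemma 1.** *For every $w\in\mathbb R^d$, we have $\mathbb E[\langle w,g\rangle\langle Lw,a\rangle]\ge-\varepsilon\|w\|^2$.*

*Proof.* We may take $\|w\|=1$. Let $g'=g-\langle w,g\rangle w$. The effort $a$ is also available under the contract $\mu+Lg'$, so
$$f(g')\ge\langle\mu+Lg',a\rangle-c(a)\ge f(g)-\varepsilon-\langle w,g\rangle\langle Lw,a\rangle .$$
Since $\mathbb E[g\mid g']=g'$, Jensen's inequality gives $\mathbb Ef(g)\ge\mathbb Ef(g')$. Taking expectations in the display proves the claim. ∎

The next lemma replaces the relevance condition.

**Lemma 2.** *If $\theta=\mu+Le$ with $\|e\|\le3/4$, then the agent's surplus regret $r$ satisfies*
$$\mathbb E\,r\le2\,\mathbb E\langle Lg,a\rangle+2\varepsilon .$$

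*Proof.* Let $r'\ge0$ be the regret that the same effort would have if the task values were $\mu-Le$. Then
$$
\begin{aligned}
r\le r+r'&=f(e)+f(-e)-2\big(\langle\mu,a\rangle-c(a)\big)\\
&\le f(e)+f(-e)-2f(g)+2\langle Lg,a\rangle+2\varepsilon .
\end{aligned}
$$
It remains to show that $f(e)+f(-e)\le2\mathbb Ef(g)$. Write $e=\|e\|w$ with $\|w\|=1$, and put $\kappa=\sqrt{2/\pi}>3/4$. Given the sign of $\langle w,g\rangle$, the mean of $g$ is $\pm\kappa w$. Hence $2\mathbb Ef(g)\ge f(\kappa w)+f(-\kappa w)$ by Jensen's inequality. Finally, $s\mapsto f(sw)+f(-sw)$ is even and convex, so it is nondecreasing for $s\ge0$. ∎

### 3.2 Regret Bound

Call round $t$ *regular* if $M_t$ is invertible, every row of $L_t$ has norm at most $5$, and $\|e_t\|\le3/8$.

**Proposition 1.** *There is an absolute constant $C_0\ge1$ such that the following holds with probability at least $1-\delta/4$. Every round is regular, $\|\tilde\theta_t\|_\infty\le C_0\sqrt\Lambda$ for all $t$, and*
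$$\max\Big\{\sum_ts_t,\ \sum_t\mathbb E_ts_t\Big\}\le Cd\Lambda/\eta .$$

The proof is in Appendix B. The difficulty is that the updates of $M_t$ are not positive semidefinite, so noise could make the matrix singular. Lemma 1 prevents this: on average, a best response shortens each row of $L_t$ to first order.

**Theorem 1.** *For every sequence of agents, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$\mathrm{Reg}_S\le C\Lambda^2d^{3/2}\sqrt T+C\Lambda d\,\mathcal E .$$

*Proof.* In a regular round, apply Lemma 2 with $\mu=L_t(b_t+m_t)$ and $e=e_t-m_t$. Since $x_t$ is unbiased, this gives $\mathbb E_tr_t\le2\mathbb E_ts_t+2\varepsilon_t$.

The function $U_t$ is $1$-Lipschitz, so in a regular round
$$0\le r_t\le2\|\tilde\theta_t-\theta\|+1\le2\|L_tg_t\|+C\sqrt d .$$
By Lemma 4 in Appendix A, the sum of $r_t-\mathbb E_tr_t$ over regular rounds is at most $C\Lambda\sqrt{dT}$, except with probability $\delta/4$. Proposition 1 now gives $\mathrm{Reg}_S\le Cd\Lambda/\eta+2\mathcal E+C\Lambda\sqrt{dT}$. ∎

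**Remark 2 (Biased signals).** Suppose the mean signal lies in the unit ball and is only within $\varepsilon_t$ of the true effort. Relabel each effort by its mean signal. This produces an error of the second kind, so Theorem 1 applies. Measuring surplus by the true values adds at most $2\mathcal E$.

**Remark 3 (Nonparametric values).** Suppose each of the agent's finitely many actions generates a raw signal $S$, and $y$ has the same mean as $F(S)=\sum_j\theta_j\varphi_j(S)$. Assume $\sum_j\theta_j^2\le1$, and that the known features satisfy $\sum_j\varphi_j^2\le1$ pointwise. Put $\tau_d^2=\sup_S\sum_{j>d}\varphi_j(S)^2$. Using the first $d$ features as $x$ gives errors $\varepsilon_t=\tau_d$, and hence regret $\widetilde O(d^{3/2}\sqrt T+d\tau_dT)$. If $\tau_d$ decays exponentially, a logarithmic $d$ gives $\widetilde O(\sqrt T)$. No completeness or ill-posedness condition enters.

## 4 LEARNING THE PROFIT-MAXIMIZING CONTRACT

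From now on $\mathcal E=0$. The principal picks a share $\alpha_t\in(0,1]$ before drawing $g_t$. In step 2 of Algorithm 1 she posts
$$\beta_t=\alpha_t\tilde\theta_t^{\,+},\tag{3}$$
where the positive part is taken in each coordinate. If $\|\tilde\theta_t\|_\infty>R$, she posts $0$ instead. Thus $\beta_t\in\mathcal B$ always.

Define the *virtual agent* to have cost $c_t/\alpha_t$ on the effort set $\{a\ge0:\|a\|\le1\}$.

**Lemma 3.** *Under Assumption 2, if $\|\tilde\theta_t\|_\infty\le R$, then the real agent's response to (3) is a best response of the virtual agent to $\tilde\theta_t$.*

*Proof.* The response $a_t$ lies in the virtual effort set, and it vanishes wherever $\tilde\theta_t\le0$. So for every $a\ge0$,
$$\langle\tilde\theta_t,a\rangle-\frac{c_t(a)}{\alpha_t}\le\langle\tilde\theta_t^+,a\rangle-\frac{c_t(a)}{\alpha_t}\le\langle\tilde\theta_t^+,a_t\rangle-\frac{c_t(a_t)}{\alpha_t}=\langle\tilde\theta_t,a_t\rangle-\frac{c_t(a_t)}{\alpha_t}.\qquad∎$$

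In the *virtual run*, the virtual agent produces the real effort and observations when $\|\tilde\theta_t\|_\infty\le R$. Otherwise he takes any best response, which is observed without noise. Section 3 applies to this run. If $R\ge C_0\sqrt\Lambda$, the real and virtual runs coincide on the event of Proposition 1.

### 4.1 Homogeneous Costs

**Assumption 3.** There is a known $k>1$ such that $c_t(\rho a)=\rho^kc_t(a)$ for all $t$, $a\ge0$ and $\rho>0$.

**Upper Bound.** Homogeneity makes the principal's profit equal to the virtual agent's surplus.

**Theorem 2.** *Let Assumptions 1–3 hold with $R\ge C_0\sqrt\Lambda$. Run Algorithm 1 with the contracts (3) and $\alpha_t=1/k$. With probability at least $1-\delta$,*
$$\mathrm{Reg}_P\le C\Lambda^2d^{3/2}\sqrt T .$$

*Proof.* We first repeat the uniformity argument of Zuo (2024), in a form that needs no smoothness. If $a$ is a best response to $\beta$, then $\rho\langle\beta,a\rangle-\rho^kc_t(a)$ is maximized at $\rho=1$. Hence $\langle\beta,a\rangle=kc_t(a)$, and
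$$u_t(\beta)=\langle\theta,a\rangle-kc_t(a).$$
The right side is maximized over $a\ge0$ by the response to $\theta/k\in\mathcal B$, which lies in the virtual effort set. Therefore $\mathrm{Reg}_P$ equals the surplus regret of the virtual run whenever the two runs coincide. Theorem 1, whose event includes that of Proposition 1, finishes the proof. ∎

**Lower Bound.** Theorem 2 cannot be improved, even for a principal who sees the effort. Both results below are proved in Appendix C.

**Theorem 3.** *Let $d\ge10$ and $d^7\le T\le e^{d/256}$. For every algorithm posting contracts in $\mathbb R_+^d$, there is an instance satisfying Assumptions 1–3, with $k=2$, $R=\sqrt d/3$ and $x_t=a_t$, on which*
$$\mathrm{Reg}_P\ge\frac{d^{3/2}\sqrt T}{4096\sqrt{\log T}}$$
*with probability at least $1/2$.*

These instances fall under Theorem 2 once $d\ge9C_0^2\Lambda$. So in this range of horizons the minimax regret is $\widetilde\Theta(d^{3/2}\sqrt T)$, whether or not effort is hidden.

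The rule (3) sometimes pays nothing for a valuable task. This cannot be avoided.

**Theorem 4.** *Let $d$ be even and $T\le\frac12e^{d/36}$. Consider an algorithm that posts only strictly positive rates. There is a noiseless instance with one fixed agent and $\theta>0$, satisfying Assumptions 1–3 with $k=2$ and $R=\sqrt d/3$, such that with probability at least $1/2$ the algorithm earns at most $3/5$ of the optimal profit in every round.*

**Remark 4.** The costs in both constructions are convex and nondecreasing, but not strictly so. The agents in Theorem 3 depend on the history.

### 4.2 Arbitrary Costs

Without homogeneity we compete with the revenue-sharing contracts $\alpha\theta$, for $\alpha\in[0,1]$. These give the incentives that the principal could offer if $y_t$ were contractible. A bandit algorithm chooses the share, with $s_t$ as an exploration bonus. The offset $m_t$ prevents overpayment for effort that does not react to the perturbation.

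> **Algorithm 2: Learning the Share**
>
> Set $K=\lfloor\min\{(T/d)^{1/5},(T/d^3)^{1/4}\}\rfloor$, $m_1=0$ and $H=C_1K\Lambda\sqrt d$, where $C_1$ is a large absolute constant.
>
> For $t=1,\dots,T$:
> 1. Let Exp3.P (Auer et al., 2002) draw $\alpha_t\in\{1/K,2/K,\dots,1\}$.
> 2. Run one round of Algorithm 1 with offset $m_t$ and contract (3).
> 3. Give Exp3.P the reward $(1-\alpha_t)y_t+2Ks_t$, clipped to $[-H,H]$.
> 4. Let $m_{t+1}$ be the projection of $m_t-\eta\alpha_tL_t^\top x_t$ onto the ball of radius $3/8$.

**Theorem 5.** *Let Assumptions 1 and 2 hold with $R\ge C_0\sqrt\Lambda$, and let $T\ge d^3$. With probability at least $1-\delta$, Algorithm 2 satisfies*
$$\sup_{\alpha\in[0,1]}\sum_{t=1}^T\big(u_t(\alpha\theta)-u_t(\beta_t)\big)\le C\Lambda^2\big(d^{1/5}T^{4/5}+d^{3/4}T^{3/4}\big).$$

The proof is in Appendix D. If the agents share an unknown degree of homogeneity, the benchmark is the optimal linear contract, so the theorem covers the case where both $k$ and $\theta$ are unknown.

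## 5 CONCLUSION

We showed that a principal facing rational agents can learn through her own policy without any condition on instrument strength. The covariance between contract and effort measures both what she loses and what she learns. This yields square-root regret for surplus under arbitrary costs, and the minimax rate for profit under homogeneous costs.

Two questions remain open. We do not know whether $d^{3/2}$ can be lowered to $d$ when the agents are fixed in advance. We also do not know whether the exponent $4/5$ in Theorem 5 is optimal.

## References

Abeille, M. and Lazaric, A. (2017). Linear Thompson sampling revisited. *AISTATS*.

Agrawal, S. and Goyal, N. (2013). Thompson sampling for contextual bandits with linear payoffs. *ICML*.

Ai, R., Simchi-Levi, D., and Zhong, H. (2026). Minimax-optimal online contract design with unrestricted bounded contracts. arXiv:2609.20353.

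Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. E. (2002). The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1).

Brieden, A., Gritzmann, P., Kannan, R., Klee, V., Lovász, L., and Simonovits, M. (2001). Deterministic and randomized polynomial-time approximation of radii. *Mathematika*, 48.

Bubeck, S. and Cesa-Bianchi, N. (2012). Regret analysis of stochastic and nonstochastic multi-armed bandit problems. *Foundations and Trends in Machine Learning*, 5(1).

Della Vecchia, R. and Basu, D. (2023). Stochastic online instrumental variable regression: Regrets for endogeneity and bandit feedback. arXiv:2302.09357.

Dütting, P., Roughgarden, T., and Talgam-Cohen, I. (2021). The complexity of contracts. *SIAM Journal on Computing*, 50(1).

Hamidi, N. and Bayati, M. (2020). On frequentist regret of linear Thompson sampling. arXiv:2006.06790.

Harris, K., Ngo, D. D. T., Stapleton, L., Heidari, H., and Wu, S. (2022). Strategic instrumental variable regression: Recovering causal relationships from strategic responses. *ICML*.

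Holmström, B. (1979). Moral hazard and observability. *Bell Journal of Economics*, 10(1).

Holmström, B. and Milgrom, P. (1991). Multitask principal–agent analyses: Incentive contracts, asset ownership, and job design. *Journal of Law, Economics, and Organization*, 7.

Hu, J., Ai, R., Zhong, H., Chen, X., Wang, L., Wang, Z., and Yang, Z. (2025). The sample complexity of online strategic decision making with information asymmetry and knowledge transportability. arXiv:2506.09940.

Lattimore, T. and György, A. (2023). A second-order method for stochastic bandit convex optimisation. *COLT*.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics*, 28(5).

Lin, S. and Syrgkanis, V. (2026). Policy improvement with terrible but valid instruments. arXiv:2611.38506.

Roth, A., Ullman, J., and Wu, Z. S. (2016). Watch and learn: Optimizing from revealed preferences feedback. *STOC*.

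Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Yu, M., Yang, Z., and Fan, J. (2022). Strategic decision-making in the presence of information asymmetry: Provably efficient RL with algorithmic instruments. arXiv:2208.11040.

Zhu, B., Bates, S., Yang, Z., Wang, Y., Jiao, J., and Jordan, M. I. (2023). The sample complexity of online contract design. *EC*.

Zuo, S. (2024). Learning under moral hazard with instrumental regression and generalized method of moments. arXiv:2405.20642.

Zuo, S. (2026). Distributional robustness of linear contracts. arXiv:2604.24732.

# Supplementary Materials

## A CONCENTRATION TOOLS

We use the subgaussian norm $\psi_2$ and the subexponential norm $\psi_1$, conditioned as in $\mathbb E_t$. The following facts need no independence (Vershynin, 2018, Section 2.7):
$$\|XY\|_{\psi_1}\le\|X\|_{\psi_2}\|Y\|_{\psi_2},\qquad \Big\|\big(\textstyle\sum_iX_i^2\big)^{1/2}\Big\|_{\psi_2}^2\le\sum_i\|X_i\|_{\psi_2}^2 .$$

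**Lemma 4.** *Let $Z_t$ be determined by the end of round $t$. Each of the following conclusions holds with probability at least $1-\delta/(100dT)$.*

*(a) If $\|Z_t\|_{\psi_2}\le B$ for all $t$, then $\max_t|Z_t|\le CB\sqrt\Lambda$.*

*(b) If $\|Z_t\|_{\psi_1}\le B$ for all $t$, then $\max_t|Z_t|\le CB\Lambda$ and $\max_{n\le T}\big|\sum_{t\le n}(Z_t-\mathbb E_tZ_t)\big|\le CB\Lambda\sqrt T$.*

*Proof.* The bounds on $\max_t|Z_t|$ are union bounds. For the sums, we have $\mathbb E_te^{\lambda(Z_t-\mathbb E_tZ_t)}\le e^{C^2\lambda^2B^2}$ when $|\lambda|\le1/(CB)$. Apply Ville's maximal inequality to the resulting exponential supermartingales with $\lambda=\pm1/(CB\sqrt T)$. ∎

Regularity of round $t$ is determined before $g_t$ is drawn. We always apply Lemma 4 to variables multiplied by the indicator that their round is regular.

## B PROOF OF PROPOSITION 1

Write $\ell_{t,i}$ for row $i$ of $L_t$, and put
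$$\xi_t=L_tg_t,\qquad z_t=L_t^\top x_t,\qquad W_{t,i}=\xi_{t,i}\langle\ell_{t,i},z_t\rangle .$$
Then $\xi_{t,i}=\langle\ell_{t,i},g_t\rangle$ and $s_t=\langle\xi_t,x_t\rangle=\langle g_t,z_t\rangle$. In this proof, $C$ does not depend on $c_0\le1$.

**Step 1: concentration.** Consider a regular round, so that $\|L_t\|_F\le5\sqrt d$.

- The variables $g_{t,i}$, $\xi_{t,i}$ and $\gamma_t$ have $\psi_2$ norm at most $C$. So does $\langle w,x_t\rangle$ for any unit vector $w$ determined by the past and $g_t$.
- Hence $\|g_t\|$, $\|x_t\|$, $\|\xi_t\|$ and $\|z_t\|$ have $\psi_2$ norm at most $C\sqrt d$.
- Hence $W_{t,i}$ and $s_t=\|\xi_t\|\langle\xi_t/\|\xi_t\|,x_t\rangle$ have $\psi_1$ norm at most $C\sqrt d$, and $g_{t,i}\gamma_t$ has $\psi_1$ norm at most $C$.

Apply Lemma 4 to $3d+5$ sequences. With probability at least $1-\delta/4$, every regular round satisfies
$$|\xi_{t,i}|,\ |\gamma_t|\le C\sqrt\Lambda,\qquad \|g_t\|,\ \|x_t\|,\ \|z_t\|\le C\sqrt{d\Lambda},\qquad |s_t|\le C\Lambda\sqrt d .\tag{4}$$
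On the same event, for all $n$ and $i$, the sums over regular rounds $t\le n$ satisfy
$$\Big|\sum(W_{t,i}-\mathbb E_tW_{t,i})\Big|,\ \ \Big|\sum(s_t-\mathbb E_ts_t)\Big|,\ \ \Big\|\sum(g_t\gamma_t-\mathbb E_t[g_t\gamma_t])\Big\|\ \le\ C\Lambda\sqrt{dT}.\tag{5}$$
We work on this event.

**Step 2: every round is regular.** Round 1 is regular, since the rows of $L_1$ have norm $4$ and $\|e_1\|\le1/4$. Suppose rounds $1,\dots,n$ are regular, and let $t\le n$.

By (4), $|\eta s_t|\le1/2$ if $c_0$ is small. So $M_{t+1}=(I+\eta g_tz_t^\top)M_t$ is invertible, and the Sherman–Morrison formula gives
$$\ell_{t+1,i}=\ell_{t,i}-\kappa_t\xi_{t,i}z_t,\qquad\kappa_t=\frac\eta{1+\eta s_t}.$$
We have $|\kappa_t|\le2\eta$ and $|\kappa_t-\eta|\le2\eta^2|s_t|$. Using (4),
$$
\begin{aligned}
\|\ell_{t+1,i}\|^2&\le\|\ell_{t,i}\|^2-2\eta W_{t,i}+4\eta^2|s_tW_{t,i}|+4\eta^2\xi_{t,i}^2\|z_t\|^2\\
&\le\|\ell_{t,i}\|^2-2\eta W_{t,i}+C\eta^2d\Lambda^2 .
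\end{aligned}
$$
Since $x_t$ is unbiased, Lemma 1 with $w=\ell_{t,i}$ gives $\mathbb E_tW_{t,i}\ge-25\varepsilon_t$. Summing over $t\le n$ and using (5),
$$\|\ell_{n+1,i}\|^2\le16+50\eta\mathcal E+C\eta\Lambda\sqrt{dT}+C\eta^2dT\Lambda^2\le16+Cc_0 .$$

Next, the mean of $\gamma_t$ given the past and $g_t$ is at most $\varepsilon_t$ in absolute value. So $\mathbb E_t[\langle w,g_t\rangle\gamma_t]\le\varepsilon_t$ for every unit $w$, which means $\|\mathbb E_t[g_t\gamma_t]\|\le\varepsilon_t$. By (1) and (5),
$$\|e_{n+1}\|\le\tfrac14+\eta\mathcal E+C\eta\Lambda\sqrt{dT}\le\tfrac14+Cc_0 .$$
For small $c_0$, round $n+1$ is therefore regular. This completes the induction.

By (1) and (4), we also get $|\tilde\theta_{t,i}|\le1+|\xi_{t,i}|+5\cdot\frac34\le C_0\sqrt\Lambda$.

**Step 3: the determinant.** By (4), $\|M_{T+1}\|\le\frac14+\eta\sum_t\|g_t\|\|x_t\|\le CdT\Lambda$. Then (2) gives
$$\sum_t\log(1+\eta s_t)=\log\det(4M_{T+1})\le d\log(4\|M_{T+1}\|)\le Cd\Lambda .$$
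For $|v|\le1/2$ we have $v\le\log(1+v)+v^2$. Also $\eta^2\sum_ts_t^2\le C$ by (4). Hence $\eta\sum_ts_t\le Cd\Lambda$. The bound on $\sum_t\mathbb E_ts_t$ follows from (5), because $\Lambda\sqrt{dT}\le1/\eta$. ∎

## C PROOFS OF THEOREMS 3 AND 4

### C.1 A Family of Agents

Let $V\subset\mathbb R_+^d$ be a compact set of *effort mixes*. Assume that it contains a strictly positive vector and that all its elements have norm at most $3/2$. Define
$$c_V(a)=\frac d2\min\{s^2: s\ge0,\ a\le sv\text{ for some }v\in\operatorname{conv}V\},\qquad h(\beta)=\max_{v\in V}\langle\beta,v\rangle .$$
This cost is a multiple of a squared gauge. It is continuous, convex, nondecreasing and homogeneous of degree $2$.

Given $\beta\ge0$, let $v\in V$ attain $h=h(\beta)$. Let $\bar v$ be $v$ with the unpaid coordinates set to zero. The agent's utility is at most $\max_s(sh-ds^2/2)=h^2/(2d)$, and the effort
$$a=h\bar v/d$$
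attains this value. We take it as his response. For $\beta\in[0,\sqrt d/3]^d$ we have $\|a\|\le\frac94\|\beta\|/d\le1$, so Assumption 2 holds.

Put $w=\langle\theta,\bar v\rangle$, so that $0\le w\le h(\theta)$. The profit is $h(w-h)/d\le w^2/(4d)$. The optimal profit is $h(\theta)^2/(4d)$, attained at $\theta/2$. So the one-round profit regret, denoted $r$ in this appendix, satisfies
$$d\,r=(h-w/2)^2+\tfrac14\big(h(\theta)^2-w^2\big).\tag{6}$$

In both proofs, $V$ consists of *decoys* and at most one *hidden mix*. Ties go to the decoys, by a rule that does not involve $\theta$. The *decoy run* is the interaction with the hidden mix removed. It coincides with the true run as long as the hidden mix is never strictly preferred.

### C.2 Proof of Theorem 3

**Construction.** Put
$$v_0=\frac{\mathbf 1}{\sqrt d},\qquad\rho=\frac{d^{5/2}}{2\sqrt T}\le\frac1{2d},\qquad\lambda=2\sqrt{\log T}\le\frac{\sqrt d}8 .$$
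Draw $\theta\sim N(v_0/2,\rho^2I/d)$. Let $x_t=a_t$, and let $y_t-\langle\theta,a_t\rangle$ be independent standard Gaussians. Define
$$\Sigma_t^{-1}=\frac d{\rho^2}I+\sum_{j<t}a_ja_j^\top,\qquad\hat\theta_t=\Sigma_t\Big(\frac d{2\rho^2}v_0+\sum_{j<t}y_ja_j\Big).$$
Let $P_t$ be the orthogonal projection onto $\hat\theta_t^\perp$. The decoys and the hidden mix of agent $t$ are
$$\Big\{v_0+\frac q{2\sqrt d}:\ P_tq=q,\ \|q\|\le1\Big\},\qquad v_t^*=v_0+\frac{P_t\theta}{2\rho\lambda}.$$
All coordinates of a decoy lie in $[\frac1{2\sqrt d},\frac3{2\sqrt d}]$. We include $v_t^*$ only if its coordinates do too.

**The hidden mix is never used.** In the decoy run, $a_t$ is a function of $\beta_t$ and the observed history. Given these, $\theta$ therefore has law $N(\hat\theta_t,\Sigma_t)$. So $P_t\theta$ is a centered Gaussian with covariance $P_t\Sigma_tP_t\preceq(\rho^2/d)P_t$. Consider the following events in the decoy run:

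1. $|\theta_i-\frac1{2\sqrt d}|\le\lambda\rho/\sqrt d$ for all $i$.
2. $|\langle P_t\theta,\beta\rangle|\le\lambda\rho\|P_t\beta\|/\sqrt d$ for all $t$, when $\beta$ is $\beta_t$ or a standard basis vector.
3. $\|P_t\theta\|^2\ge\operatorname{tr}(P_t\Sigma_t)-\sqrt2\lambda\rho^2/\sqrt d$ for all $t$.

Each inequality in items 1 and 2 fails with probability at most $2e^{-\lambda^2/2}=2/T^2$. For item 3 we use Lemma 1 of Laurent and Massart (2000): if $Z\sim N(0,\Sigma)$, then
$$\Pr\Big[\|Z\|^2<\operatorname{tr}\Sigma-2\sqrt{x\operatorname{tr}(\Sigma^2)}\Big]\le e^{-x}.$$
With $x=\lambda^2/2$, each inequality in item 3 fails with probability at most $1/T^2$. The total failure probability is at most $5d/T<1/2$. Assume from now on that all three events hold.

By item 1, $\theta_i\in[\frac1{4\sqrt d},\frac3{4\sqrt d}]$, so $\theta$ is admissible. By item 2, $v_t^*$ is always included, and
$$\langle v_t^*,\beta_t\rangle\le\langle v_0,\beta_t\rangle+\frac{\|P_t\beta_t\|}{2\sqrt d}.$$
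The right side is the value of the best decoy. Hence the true run equals the decoy run.

**Regret while $\theta$ is uncertain.** Let $Q$ be the orthogonal projection onto $v_0^\perp$. Call round $t$ *early* if
$$\sum_{j<t}\|Qa_j\|^2\le d^2/\rho^2=4T/d^3 .$$
Fix an early round and an orthonormal basis $f_1,\dots,f_{d-1}$ of $v_0^\perp$. Then $\sum_if_i^\top\Sigma_t^{-1}f_i\le2d^2/\rho^2$. Two applications of Cauchy–Schwarz give
$$\operatorname{tr}\Sigma_t\ge\sum_i\frac1{f_i^\top\Sigma_t^{-1}f_i}\ge\frac{(d-1)^2\rho^2}{2d^2}.$$
Since $d\ge10$, we get $\operatorname{tr}(P_t\Sigma_t)\ge\operatorname{tr}\Sigma_t-\rho^2/d\ge\rho^2/4$. Item 3 then yields $\|P_t\theta\|^2\ge(\frac14-\frac{\sqrt2}8)\rho^2\ge\rho^2/16$.

Let $J$ be the number of unpaid tasks in this round. Each of them lowers $w$ by at least $1/(8d)$. Comparing $v_t^*$ with the chosen decoy,
$$h(\theta)-w\ge\frac{\|P_t\theta\|}2\Big(\frac{\|P_t\theta\|}{\rho\lambda}-\frac1{\sqrt d}\Big)+\frac J{8d}\ge\frac\rho{64\lambda}+\frac J{8d}.$$
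Also $h(\theta)+w\ge\langle v_0,\theta\rangle\ge1/4$. So (6) gives
$$d\,r_t\ge(h-w/2)^2+\frac\rho{1024\lambda}+\frac J{128d}.\tag{7}$$

**Information costs regret.** We have $\|Q\bar v\|^2\le\|\bar v-v_0\|^2\le(1+J)/d\le2$. Since $w\le3/2$, we also have $h^2\le2(h-w/2)^2+9/8$. By (7), in an early round,
$$\|Qa_t\|^2\le\frac1{d^2}\Big(4(h-w/2)^2+\frac{9(1+J)}{8d}\Big)\le\frac9{8d^3}+\frac{144\,r_t}d .\tag{8}$$

If all rounds are early, then (7) gives
$$\mathrm{Reg}_P\ge\frac{T\rho}{1024\lambda d}=\frac{d^{3/2}\sqrt T}{4096\sqrt{\log T}} .$$
Otherwise, sum (8) over the rounds before the first one that is not early. This gives $4T/d^3\le9T/(8d^3)+144\,\mathrm{Reg}_P/d$. Hence $\mathrm{Reg}_P\ge T/(72d^2)\ge d^{3/2}\sqrt T/72$, because $T\ge d^7$.

With probability above $1/2$, then, $\theta$ is admissible and the claimed bound holds. By averaging, the bound holds with probability at least $1/2$ for some fixed admissible $\theta$. ∎

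### C.3 Proof of Theorem 4

Write $d=2n$ and index the tasks by pairs $(i,\pm)$. Draw $\omega\in\{\pm1\}^n$ uniformly, and set
$$\theta_{i,\omega_i}=\frac7{8\sqrt n},\qquad\theta_{i,-\omega_i}=\frac1{8\sqrt n}.$$
The decoys are the vectors with $v_{i,+}=v_{i,-}=q_i$, where $q\ge0$ and $\|q\|\le1$. The hidden mix $v^*$ equals $3/(2\sqrt n)$ on the tasks $(i,\omega_i)$ and zero elsewhere.

Decoys have $\langle\theta,v\rangle\le1$, while $\langle\theta,v^*\rangle=21/16$. A round in which a decoy is used therefore earns at most $(16/21)^2<3/5$ of the optimal profit.

In the decoy run all rates are positive, so the two tasks of each pair receive equal effort. The observations, and hence the contracts, are then independent of $\omega$. For a contract $\beta$, put $B_i=\beta_{i,+}+\beta_{i,-}$ and $D_i=\beta_{i,+}-\beta_{i,-}$, so that $|D_i|\le B_i$. The best decoy has value $\|B\|$, and
$$\langle v^*,\beta\rangle=\frac3{4\sqrt n}\sum_i(B_i+\omega_iD_i)\le\frac34\|B\|+\frac3{4\sqrt n}\sum_i\omega_iD_i .$$
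This exceeds $\|B\|$ only if $\sum_i\omega_iD_i>\sqrt n\|B\|/3$. By Hoeffding's inequality, that has probability at most $e^{-n/18}=e^{-d/36}$. A union bound over the rounds and averaging over $\omega$ finish the proof. ∎

## D PROOF OF THEOREM 5

We analyze the virtual run on the event of Appendix B. We apply Lemma 4 to $K+3$ further sequences, which adds at most $\delta/4$ to the failure probability. Put $\Delta=\Lambda^2d^{3/2}\sqrt T$, so that $d\Lambda/\eta\le C\Delta$.

**Step 1: the principal does not overpay.** Let $D_t=m_t-e_t$, so $\|D_t\|\le3/4$. Both $e_t$ and $m_t$ lie in the ball onto which we project. Therefore
$$\|m_{t+1}-e_t\|\le\|D_t-\eta\alpha_tz_t\|,\qquad\|m_{t+1}-m_t\|\le\eta\|z_t\| .$$
Since $D_{t+1}=m_{t+1}-e_t+\eta\gamma_tg_t$, expanding the square gives
$$\|D_{t+1}\|^2\le\|D_t\|^2-2\eta\alpha_t\langle D_t,z_t\rangle+2\eta\gamma_t\langle g_t,D_t\rangle+\eta^2\big(\|z_t\|+|\gamma_t|\|g_t\|\big)^2 .$$
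The variables $\gamma_t\langle g_t,D_t\rangle$ have conditional mean zero and $\psi_1$ norm at most $C$. The last term is at most $C\eta^2d\Lambda^2$ by (4). Summing and applying Lemma 4, we get $\sum_t\alpha_t\langle D_t,z_t\rangle\le C/\eta$.

Summing Lemma 1 over an orthonormal basis shows that $\mathbb E_ts_t\ge0$. By Lemma 4 and Proposition 1,
$$\sum_t\alpha_ts_t\le\sum_t\mathbb E_ts_t+C\Lambda\sqrt{dT}\le C\Delta .$$
By (1), $\langle\tilde\theta_t-\theta,x_t\rangle=s_t+\langle D_t,z_t\rangle$. Replacing $x_t$ by $a_t$ changes this by a centered variable with $\psi_1$ norm at most $C\sqrt d$. Hence $\sum_t\alpha_t\langle\tilde\theta_t-\theta,a_t\rangle\le C\Delta$. Unpaid tasks receive no effort, so $\langle\beta_t,a_t\rangle=\alpha_t\langle\tilde\theta_t,a_t\rangle$, and
$$\sum_tu_t(\beta_t)\ge\sum_t(1-\alpha_t)\langle\theta,a_t\rangle-C\Delta .\tag{9}$$

**Step 2: the bonus makes every share optimistic.** For each grid point $\alpha$, let $a_t^\alpha,x_t^\alpha,y_t^\alpha$ be the outcome that share $\alpha$ would produce with the same $g_t$. We generate these independently of $\alpha_t$, given the past. Let $r_t^\alpha$ be the corresponding virtual surplus regret, and put
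$$s_t^\alpha=\langle\xi_t,x_t^\alpha\rangle,\qquad G_t^\alpha=(1-\alpha)y_t^\alpha+2Ks_t^\alpha .$$
Lemma 2 gives $\mathbb E_tr_t^\alpha\le2\mathbb E_ts_t^\alpha$ for every $\alpha$, whether or not it is played.

Fix $\alpha'\in[0,1-1/K]$, and let $\alpha$ be the smallest grid point that is at least $\alpha'+1/K$. Put $a'=a_t(\alpha'\theta)$, which lies in the virtual effort set. Its optimality gives $c_t(a')-c_t(a_t^\alpha)\le\alpha'\langle\theta,a'-a_t^\alpha\rangle$. Therefore
$$r_t^\alpha\ge\langle\theta,a'-a_t^\alpha\rangle-\frac{c_t(a')-c_t(a_t^\alpha)}\alpha\ge\Big(1-\frac{\alpha'}\alpha\Big)\langle\theta,a'-a_t^\alpha\rangle .$$
Since $r_t^\alpha\ge0$ and $1-\alpha'/\alpha\ge1/K$, it follows that $\langle\theta,a'-a_t^\alpha\rangle\le Kr_t^\alpha$. Using $\alpha-\alpha'\le2/K$,
$$u_t(\alpha'\theta)=(1-\alpha')\langle\theta,a'\rangle\le(1-\alpha)\langle\theta,a_t^\alpha\rangle+Kr_t^\alpha+2/K .$$
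If $\alpha'>1-1/K$, the same inequality holds with $\alpha=1$, because its left side is at most $1/K$. Taking expectations, in both cases
$$u_t(\alpha'\theta)\le\mathbb E_tG_t^\alpha+2/K .\tag{10}$$

**Step 3: the bandit.** Each $G_t^\alpha$ has $\psi_1$ norm at most $CK\sqrt d$. By Lemma 4, no reward is clipped if $C_1$ is large, and for every $\alpha$,
$$\sum_t\mathbb E_tG_t^\alpha\le\sum_tG_t^\alpha+CK\Lambda\sqrt{dT}.$$

We use the following guarantee (Bubeck and Cesa-Bianchi, 2012, Theorem 3.2). With $K$ arms and rewards in $[-H,H]$ chosen by an adaptive adversary, suitably tuned Exp3.P has regret at most $CH\sqrt{KT\log(2K/\delta)}$ with probability at least $1-\delta/2$. It applies here because the reward vector is conditionally independent of $\alpha_t$. Thus
$$\sum_tG_t^\alpha\le\sum_t(1-\alpha_t)y_t+2K\sum_ts_t+C\Lambda^2K^{3/2}\sqrt{dT}.$$
By Lemma 4, replacing $y_t$ by $\langle\theta,a_t\rangle$ costs at most $C\Lambda\sqrt T$. By Proposition 1, $\sum_ts_t\le C\Delta$. Combining these bounds with (9) and (10), for every $\alpha'\in[0,1]$,
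$$\sum_t\big(u_t(\alpha'\theta)-u_t(\beta_t)\big)\le C\Lambda^2\Big(\frac TK+K^{3/2}\sqrt{dT}+Kd^{3/2}\sqrt T\Big).$$
By the choice of $K$, each term in the parentheses is at most $2(d^{1/5}T^{4/5}+d^{3/4}T^{3/4})$. ∎
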